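# A Minimax Bridge Function Approach to Population Recovery Through Unknown Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider population recovery with unknown noise. A string is drawn from a distribution on $[c]^n$ with at most $k$ atoms, and each coordinate passes through its own unknown channel with $q$ outputs. Earlier algorithms know the channels, are restricted to symmetric bit flips, or take time exponential in $k$. We first show that every such model has bridge functions of degree at most $c\log k$, with a norm bound that does not depend on the channels. We then give a minimax estimator that learns the law of the observations to total variation $\varepsilon$ in time $(nq)^{O(c\log k)}\mathrm{poly}(1/\varepsilon)$, even for singular channels. Finally, we study proper recovery, where the output must consist of $k$ atoms and channels. For symmetric flips with probabilities bounded away from $1/2$, we give an algorithm with time $(nk/\varepsilon)^{O(\log k)}$ and show that this exponent is optimal under the randomized exponential time hypothesis. For asymmetric flips, proper recovery is NP-hard.

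## 1 Introduction

Population recovery asks for a sparse distribution over strings, given samples whose coordinates have been corrupted independently. It is a basic model of unsupervised learning from noisy records, and covers latent class models in which each question admits only a few response profiles. The problem goes back to the mixtures of Hamming balls of Kearns et al. (1994). Its present form is due to Dvir et al. (2012) and Wigderson and Yehudayoff (2012).

A long line of work led to a polynomial-time algorithm for bit flips (De et al., 2016). These methods invert the noise, so they must know it. In applications, error rates vary between coordinates, depend on the true symbol, and are rarely given.

Removing this assumption is difficult because the data do not determine the channels. Lovett and Zhang (2017) obtained a quasi-polynomial algorithm for unknown *symmetric* bit flips. Their result leaves two questions. Can the time be made polynomial, as it is for known noise? And can other channels be handled without the exponential dependence on $k$ of general mixture learners?

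We answer both, using an idea from off-policy evaluation under hidden confounding. Shi et al. (2022) showed that bridge functions, which are defined through a latent state, need only *exist*. Once they do, any solution of certain observable moment equations gives the right answer, whether or not it is a bridge function.

First, we prove that sparsity alone guarantees bridge functions of low degree and controlled norm (Theorem 1). This yields an identification formula for the probability of every string that uses only low-order marginals (Theorem 2).

Second, we turn the formula into a minimax estimator. It learns the observed law in time $(nq)^{O(c\log k)}\mathrm{poly}(1/\varepsilon)$, with no condition on the channels or the weights of the atoms (Theorem 3).

Finally, we determine the cost of asking for parameters. For symmetric flips, proper recovery takes time $(nk/\varepsilon)^{O(\log k)}$ (Theorem 4), and the exponent cannot be improved under the randomized exponential time hypothesis (ETH). Under that hypothesis, unknown noise is therefore strictly harder than known noise. For asymmetric flips, proper recovery is NP-hard, although Theorem 3 still applies. Both lower bounds are in Theorem 5.

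### 1.1 Related Works

**Population recovery.** For known bit flips of constant rate, the dependence on $k$ was reduced from $k^{O(\log k)}$ (Wigderson and Yehudayoff, 2012) to $k^{O(\log\log k)}$ (Lovett and Zhang, 2015), and then to a polynomial (De et al., 2016). Moitra and Saks (2013) treated erasures. De et al. (2017) and Polyanskiy et al. (2017) studied the problem without sparsity. The closest work to ours is Lovett and Zhang (2017). Theorem 4 follows their plan of guessing a few rates and deducing the others. We carry out the guessing by enumerating sign conditions, and prove a matching lower bound.

**Mixtures of product distributions.** General mixtures on the Boolean cube can be learned in time $(n/\varepsilon)^{O(k^3)}$ (Feldman et al., 2008). Chen and Moitra (2019) reduced the exponent to $O(k^2)$. For mixtures of subcubes, whose marginals lie in the known set $\{0,1/2,1\}$, they obtained $n^{O(\log k)}\mathrm{poly}(1/\varepsilon)$ times a factor exponential in a power of $k$. De et al. (2015) learned the related uniform distributions over solutions of DNF formulas in quasi-polynomial time. Gordon et al. (2024) identified mixtures under a separation condition. The construction behind Theorem 1 combines the halving argument of Wigderson and Yehudayoff with the elimination of components used by Chen and Moitra.

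**Bridge functions and sequence models.** Bridge functions come from causal inference with proxies (Miao et al., 2018). We take from Shi et al. (2022) the distinction between bridge functions and *learnable* bridge functions, and the bound on the error by a residual times the norm of the opposite bridge. Spectral methods (Hsu et al., 2012) use related moment equations, but need lower bounds on singular values, which fail here. Convex programs solved along a sampled sequence were used to control error growth by Liu and Moitra (2025) and Golowich et al. (2025), in models with query access.

## 2 Problem Formulation

Let $c,q,k\ge2$. A latent string $Z\in[c]^n$ has a law $\pi$ with at most $k$ atoms. Given $Z$, the coordinates of $Y\in[q]^n$ are independent, with $Y_i\sim K_i(\cdot\mid Z_i)$. Thus $Y$ has law
$$P(y)=\sum_z\pi(z)\prod_{i=1}^nK_i(y_i\mid z_i).$$
Equivalently, $P$ is a mixture of $k$ product distributions with at most $c$ distinct marginals in each coordinate. The learner knows $n,k,c,q$ and receives independent copies of $Y$. Both $\pi$ and the channels $K_i$ are unknown.

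We distinguish two goals.

- *Distribution learning* asks for a distribution $\hat P$ that can be evaluated and sampled, with $\mathrm{TV}(\hat P,P)\le\varepsilon$.
- *Proper recovery* further requires $\hat P$ to be given by a law $\hat\pi$ with at most $k$ atoms and by channels from the family under consideration.

A toy example shows why neither goal asks for the true parameters. Let $Z_1=Z_2$ be a uniform sign, and let $Y_i$ be $Z_i$ times an independent sign of mean $\mu_i$. Then $P(y)=(1+\mu_1\mu_2y_1y_2)/4$. No amount of data separates $(\mu_1,\mu_2)=(1/2,1/2)$ from $(1,1/4)$.

Intervals such as $[1,s]$ and $(s,t]$ denote sets of coordinates. For $x\in[q]^t$, we write $P(x)=\Pr(Y_{\le t}=x)$, and $xa$ denotes concatenation. We assume that $1/\varepsilon$ is an integer.

## 3 Two Blocks of Coordinates

We begin with two blocks of coordinates, each of which serves as a proxy for $Z$. Set
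$$D=\min\Big\{k-1,\ \Big\lfloor\frac{\log k}{\log(c/(c-1))}\Big\rfloor\Big\}\le c\log k,\qquad \Lambda=(2nq+1)^D .$$
For $I\subseteq[n]$, let $\phi_I(Y)$ be the vector of indicators $\mathbb 1(Y_S=v)$ over all $S\subseteq I$ with $|S|\le D$ and all $v\in[q]^S$. It contains the constant $1$ and has dimension at most $\Lambda$.

**Theorem 1 (Existence of bridge functions).** *For every $I\subseteq[n]$, there are vectors $\theta_I(u)$, $u\in[q]^I$, such that*
$$\mathbb E[\theta_I(u)^\top\phi_I(Y)\mid Z]=\Pr(Y_I=u\mid Z),\qquad \sum_{u\in[q]^I}\|\theta_I(u)\|_1\le\Lambda. \tag{1}$$

We call $\theta_I(u)^\top\phi_I$ a *bridge function* for the event $Y_I=u$. For any string $y$ defined on $I$, write $\kappa_I(y)=\|\theta_I(y_I)\|_1$. In particular, $\kappa_\emptyset=1$.

The proof never inverts a channel, which is why $\Lambda$ does not depend on the noise. The bound in (1) is on a sum over exponentially many events, so rare events have, on the whole, correspondingly small bridge functions.

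The coefficients depend on the atoms and channels, and cannot be estimated. Their existence is useful because of the next lemma.

**Lemma 1.** *Let $A,B\subseteq[n]$ be disjoint. For every function $r$ of $Y_A$ and every $u\in[q]^B$,*
$$\big|\mathbb E[r\,\mathbb 1(Y_B=u)]\big|\le\kappa_B(u)\,\big\|\mathbb E[r\,\phi_B(Y)]\big\|_\infty .$$

Suppose that $A$ and $B$ partition $[n]$, and that a function $W(Y_A)$ solves the observable equation $\mathbb E[\{W-\mathbb 1(Y_A=y_A)\}\phi_B]=0$. Lemma 1 gives $\mathbb E[W\,\mathbb 1(Y_B=y_B)]=P(y)$, whether or not $W$ satisfies (1). In the terminology of Shi et al. (2022), $W$ is a learnable weight bridge, and the bridge on $B$ is the value bridge. The equation for $W$ still involves an exponentially rare event, which we remove next by recursion.

## 4 Distribution Learning Through Arbitrary Channels

### 4.1 Identification

Fix a prefix $x\in[q]^t$. For coefficient vectors $w=(w_1,\dots,w_t)$, put $w_0=1$ and $W_s=w_s^\top\phi_{[1,s]}(Y)$. Define the residuals
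$$\rho_s(w)=\mathbb E\big[\{W_s-W_{s-1}\mathbb 1(Y_s=x_s)\}\,\phi_{(s,n]}(Y)\big],\qquad 1\le s\le t. \tag{2}$$
They depend on $P$ only through marginals on at most $2D+1$ coordinates.

**Definition 1 (Learnable bridge functions).** A sequence $w$ is *learnable* for $x$ if $\rho_s(w)=0$ for all $s\le t$.

**Theorem 2 (Identification).**

1. *The sequence $w'_s=\theta_{[1,s]}(x_{\le s})$ is learnable for $x$.*
2. *Every sequence $w$ satisfies*
$$|\mathbb E[W_t]-P(x)|\le\sum_{s=1}^t\kappa_{(s,t]}(x)\,\|\rho_s(w)\|_\infty. \tag{3}$$
*In particular, $P(x)=\mathbb E[W_t]$ for every learnable $w$.*

Learnable sequences are far from unique. For $t=n$, for example, the last equation constrains only the mean of $W_n$. Note also that (3) is additive. Each residual is multiplied by the norm of one bridge function, so no factor $\Lambda^t$ appears.

### 4.2 Estimation

Let $\mathbb E_N$ denote the average over $N$ samples, and let $\hat\rho_s$ be (2) with $\mathbb E_N$ in place of $\mathbb E$. Set
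$$\eta=\frac{\varepsilon^2}{2304\,n^3q^2\Lambda^2},\qquad \xi=\frac{\varepsilon}{2q^n},\qquad \ell_s(w)=\|\hat\rho_s(w)\|_\infty+\eta(\|w_s\|_1+\|w_{s-1}\|_1).$$

We define $\hat P$ by recursion on the length of the prefix, starting from $\hat P(\emptyset)=1$. Once $\hat P(x)$ is defined, let $\omega(x)$ be the smallest integer power of $2$ that is at least $\hat P(x)+\xi$. For $x\in[q]^t$, solve
$$\hat w\in\operatorname*{arg\,min}_w\ \max_{1\le s\le t}\ \frac{\ell_s(w)}{\omega(x_{<s})}. \tag{4}$$
This is a linear program, and we fix a deterministic solver for it. Then put
$$\tilde P(x)=\max\{\mathbb E_N[\hat W_t],0\},\qquad \hat P(x)=\hat P(x_{<t})\,\frac{\tilde P(x)}{\sum_{a\in[q]}\tilde P(x_{<t}a)} .$$
The fraction is taken to be $1/q$ if its denominator vanishes.

By construction, $\hat P$ is a probability distribution. Evaluating or sampling one string requires $nq$ linear programs. The weights in (4) make each residual small relative to the probability of its prefix.

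### 4.3 Theoretical Results for the Minimax Estimator

**Theorem 3 (Learning through arbitrary channels).** *Suppose that*
$$N\ge\frac1{2\eta^2}\log\frac{2(nq+1)^{2D+1}}{\delta},$$
*a threshold of size $(nq)^{O(D)}\varepsilon^{-4}\log(2/\delta)$. Then $\mathrm{TV}(\hat P,P)\le\varepsilon$ with probability at least $1-\delta$. For the smallest such $N$, constructing, evaluating and sampling $\hat P$ each take time $(nq)^{O(D)}\mathrm{poly}(1/\varepsilon,\log(2/\delta))$. All implicit constants are absolute.*

Three comments are in order. First, $c=2$ covers every binary-input channel, including asymmetric and arbitrarily noisy ones, in time $(nq)^{O(\log k)}\mathrm{poly}(1/\varepsilon)$.

Second, $c=3$ covers mixtures of subcubes, even after unknown noise is added, with no factor exponential in $k$. Since $D\le k-1$, general product mixtures are learned in time $(nq)^{O(k)}\mathrm{poly}(1/\varepsilon)$. Unlike the outputs of Feldman et al. (2008) and Chen and Moitra (2019), ours is not itself a mixture.

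Third, the estimator uses only statistical queries, and for fixed $c$ its exponent is optimal in that model. The uniform law on strings with even parity on a hidden set of $\lfloor\log_2k\rfloor+1$ coordinates is an instance with $c=q=2$: use noiseless channels on the set and pure noise elsewhere. The known $n^{\Omega(\log k)}$ statistical query bound for sparse parities then applies, say for $\log k\le\sqrt n$ (Blum et al., 1994; Chen and Moitra, 2019).

## 5 Proper Recovery

In this section, $c=q=2$ and algorithms must succeed with probability at least $2/3$.

### 5.1 Symmetric Flips

Identify the alphabet with $\{\pm1\}$. Let $Y_i$ be $Z_i$ times an independent sign with unknown mean $\mu_i\in[\mu_0,1]$, where $\mu_0>0$ is a known constant. Write $P_{\pi,\mu}$ for the law of $Y$.

**Theorem 4 (Proper recovery).** *For fixed $\mu_0$, an algorithm running in time $(nk/\varepsilon)^{O(\log k)}$ returns $\hat\mu\in[\mu_0,1]^n$ and a law $\hat\pi$ with at most $k$ atoms such that $\mathrm{TV}(P_{\hat\pi,\hat\mu},P_{\pi,\mu})\le\varepsilon$.*

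The algorithm uses a function $\prod_{i\in S}(\alpha_i+Y_i)$ whose conditional mean given $Z$ is proportional to the indicator of a latent pattern on $|S|\le\log_2k$ coordinates. This bridge expresses all $n$ rates, approximately, through rational functions of the $|S|$ unknowns $\alpha_i$. The functions can be very steep, so a grid over $\alpha$ of polynomial resolution need not suffice. We enumerate their rounded *values* instead.

### 5.2 Lower Bounds

Randomized ETH implies that, for some $\gamma_0>0$, no bounded-error algorithm decides 3-colorability of graphs with $\nu$ vertices in time $2^{\gamma_0\nu}$ (Impagliazzo et al., 2001).

**Theorem 5 (Hardness of proper recovery).**

1. *Under randomized ETH, there is $c_0>0$ such that proper recovery from symmetric flips with $\mu_0=1/4$ is impossible in time $(nk/\varepsilon)^{c_0\log k}$. This holds even for $n=O(\log k)$ and $\varepsilon=k^{-O(1)}$, and even if the returned rates may lie anywhere in $[0,1]$.*
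2. *Proper recovery through arbitrary binary channels, with $k$ and $1/\varepsilon$ given in unary, is NP-hard under randomized polynomial-time reductions.*

Both statements apply to all algorithms, not only to statistical query algorithms. The first matches Theorem 4. By the second, no proper learner can achieve the running time of Theorem 3 unless NP has randomized quasi-polynomial algorithms.

## 6 Conclusion

Sparse populations have low-degree bridge functions under every coordinatewise channel, and their existence suffices to learn the observed law in quasi-polynomial time for fixed $c$. Proper recovery has optimal exponent $\Theta(\log k)$ for symmetric flips under randomized ETH, and is NP-hard for asymmetric flips.

Three points are not settled here. The sample sizes of our algorithms are quasi-polynomial. We do not show that the dependence on $c$ is optimal. Theorem 5 concerns outputs with at most $k$ atoms, and does not cover learners allowed to use more.

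## Appendix A: Omitted Proofs

### A.1 Proofs for Section 3

**Proof of Theorem 1.** For each $S\subseteq I$, scan the coordinates of $I$ in increasing order while maintaining a set of *live* atoms. Initially all atoms of $\pi$ are live. At coordinate $i$, let $a$ be the most frequent value of $z_i$ among the live atoms, counted without weights. Break ties by taking the smallest value, and take $a=1$ if no atom is live. Set $\nu_{i,S}=K_i(\cdot\mid a)\in\mathbb R^q$. If $i\in S$, delete the live atoms with $z_i=a$.

Define
$$T_{i,S}=\begin{cases}\mathrm{Id}-\nu_{i,S}\mathbf 1^\top,&i\in S,\\ \nu_{i,S}\mathbf 1^\top,&i\notin S,\end{cases}\qquad T_S=\bigotimes_{i\in I}T_{i,S}.$$
These matrices have three properties.

*(a) They sum to the identity.* The vector $\nu_{i,S}$ depends only on $S\cap[1,i-1]$. Pair the sets that differ only in the last element of $I$. Within a pair, the earlier factors agree and the last factors sum to $\mathrm{Id}$. Induction on $|I|$ gives $\sum_{S\subseteq I}T_S=\mathrm{Id}$.

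*(b) If $|S|>D$, then $T_S$ annihilates $p_z=\bigotimes_{i\in I}K_i(\cdot\mid z_i)$ for every atom $z$.* Each $i\in S$ deletes at least a fraction $1/c$ of the live atoms, and at least one if any remain. By the definition of $D$, none is live after $D+1$ such steps. If $z$ is deleted at $i$, then $K_i(\cdot\mid z_i)=\nu_{i,S}$, and $T_{i,S}\nu_{i,S}=0$.

*(c) The entry $T_S(u,v)$ depends on $v$ only through $v_S$, and each column of $T_S$ has $\ell_1$ norm at most $2^{|S|}$.* For $i\notin S$, all columns of $T_{i,S}$ equal one probability vector. For $i\in S$, each column is a difference of two probability vectors.

Let the $(S,v_S)$ coordinate of $\theta_I(u)$ be $T_S(u,v)$. By (a)–(c), every atom $z$ satisfies
$$p_z(u)=\sum_{|S|\le D}\sum_vT_S(u,v)\,p_z(v)=\theta_I(u)^\top\mathbb E[\phi_I(Y)\mid Z=z].$$
Finally, (c) gives $\sum_u\|\theta_I(u)\|_1\le\sum_{|S|\le D}(2q)^{|S|}\le\Lambda$. ∎

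**Proof of Lemma 1.** The blocks $Y_A$ and $Y_B$ are independent given $Z$. Using this twice, together with (1),
$$\mathbb E[r\,\mathbb 1(Y_B=u)]=\mathbb E\big[\mathbb E[r\mid Z]\ \theta_B(u)^\top\mathbb E[\phi_B\mid Z]\big]=\theta_B(u)^\top\mathbb E[r\,\phi_B].$$
Hölder's inequality completes the proof. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 2.** Let $r_s=W_s-W_{s-1}\mathbb 1(Y_s=x_s)$, which is a function of $Y_{\le s}$. For $w=w'$, equation (1) gives
$$\mathbb E[r_s\mid Z]=\Pr(Y_{\le s}=x_{\le s}\mid Z)-\Pr(Y_{<s}=x_{<s}\mid Z)\Pr(Y_s=x_s\mid Z)=0.$$
Since $r_s$ and $\phi_{(s,n]}$ are independent given $Z$, the first claim follows.

For any $w$, telescoping gives
$$W_t-\mathbb 1(Y_{\le t}=x)=\sum_{s=1}^tr_s\,\mathbb 1(Y_{(s,t]}=x_{(s,t]}).$$
Take expectations and apply Lemma 1 with $B=(s,t]$. Since $\phi_{(s,t]}$ is a subvector of $\phi_{(s,n]}$, this proves (3). ∎

**Proof of Theorem 3.**

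*Step 1: sampling error.* There are at most $(nq+1)^{2D+1}$ events $\{Y_S=v\}$ with $|S|\le2D+1$. By Hoeffding's inequality, with probability at least $1-\delta$, all their empirical probabilities are within $\eta$ of the true ones. We work on this event. For every prefix and every $w$, it implies
$$\|\rho_s(w)\|_\infty\le\ell_s(w)\le\|\rho_s(w)\|_\infty+2\eta(\|w_s\|_1+\|w_{s-1}\|_1), \tag{5}$$
and $|\mathbb E_N[W_t]-\mathbb E[W_t]|\le\eta\|w_t\|_1\le\ell_t(w)$. Combining these with (3) and $\kappa_\emptyset=1$, we obtain
$$|\tilde P(x)-P(x)|\le2\sum_{s=1}^t\kappa_{(s,t]}(x)\,\ell_s(\hat w). \tag{6}$$

*Step 2: two quantities with small means.* For $y\in[q]^n$ with $P(y)>0$, define
$$U(y)=\sum_{s=1}^n\frac{\kappa_{[1,s-1]}(y)+\sum_a\kappa_{[1,s]}(y_{<s}a)}{P(y_{<s})},$$
$$V_t(y)=\frac1{P(y_{\le t})}\sum_a\sum_{s=1}^tP(y_{<s})\,\kappa_{(s,t]}(y_{<t}a),\qquad V=\sum_{t=1}^nV_t.$$
Taking expectations under $P$ cancels the denominators. By (1), $\mathbb E[U]\le2n\Lambda$ and
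$$\mathbb E[V_t]\le q\sum_{s=1}^t\sum_{x\in[q]^t}P(x_{<s})\,\kappa_{(s,t]}(x)\le tq^2\Lambda .$$
Hence $\mathbb E[V]\le n^2q^2\Lambda$.

*Step 3: induction along a string.* Fix $y$ with $P(y)\ge\xi$ and $144\eta U(y)V(y)\le1/2$. We claim that for $0\le t\le n$,
$$\Big|\log\frac{\hat P(y_{\le t})}{P(y_{\le t})}\Big|\le144\eta U\sum_{j\le t}V_j. \tag{7}$$
This is trivial for $t=0$. Suppose it holds up to $t-1$. For $s\le t$, the ratio $\hat P(y_{<s})/P(y_{<s})$ then lies in $[1/2,2]$. Since $\xi\le P(y_{<s})$,
$$\tfrac12P(y_{<s})\le\omega(y_{<s})\le6P(y_{<s}).$$

Consider (4) for $x=y_{<t}a$. By Theorem 2 and (5), its objective at $w'$ is at most $4\eta U$. The minimizer therefore satisfies $\ell_s(\hat w)\le24\eta U\,P(y_{<s})$ for all $s\le t$. Substituting in (6) and summing over $a$ gives
$$e_t:=\frac{\sum_a|\tilde P(y_{<t}a)-P(y_{<t}a)|}{P(y_{\le t})}\le48\eta UV_t\le\frac16 .$$
Both $\tilde P(y_{\le t})/P(y_{\le t})$ and $\sum_a\tilde P(y_{<t}a)/P(y_{<t})$ lie in $[1-e_t,1+e_t]$. The logarithm in (7) thus changes by at most $\log\frac{1+e_t}{1-e_t}\le3e_t$, which proves the claim.

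*Step 4: total variation.* By (7), every $y$ with $P(y)\ge\xi$ satisfies
$$\big(1-\hat P(y)/P(y)\big)_+\le\min\{1,288\eta UV\}\le\sqrt{288\eta UV}.$$
Here the first inequality is trivial when $144\eta UV>1/2$. The other strings have total mass at most $\varepsilon/2$. By Cauchy–Schwarz,
$$\mathrm{TV}(\hat P,P)\le\frac\varepsilon2+\sqrt{288\eta\,\mathbb E[U]\,\mathbb E[V]}\le\frac\varepsilon2+24n^{3/2}q\Lambda\sqrt\eta=\varepsilon .$$

*Step 5: running time.* Program (4) has $O(n\Lambda)$ variables and constraints. Its coefficients are built from empirical frequencies, $\eta$, and powers of $2$ between $\xi$ and $2$. Their bit lengths are $O(n\log q+\log(N/\eta))$ at every level of the recursion. Polynomial-time linear programming gives the stated bound. ∎

### A.3 Proofs for Section 5.1

We use three published results.

- **Sign conditions** (Basu et al., 2006, Chapter 13). Given $s$ rational polynomials of degree at most $d$ in $v$ variables, with bit length $b$, all sign vectors that they realize on $\mathbb R^v$ can be listed in time $(sd)^{O(v)}\mathrm{poly}(b)$.
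- **Known noise** (De et al., 2016, Theorem 1.1). Suppose every $\mu_i$ equals the known constant $\mu_0$. In time polynomial in $n$, $k$ and $1/\varepsilon'$, one can find an explicitly listed $\tilde\pi$ with $\|\tilde\pi-\pi\|_\infty\le\varepsilon'$, with probability at least $0.9$.
- **Selection** (Devroye and Lugosi, 2001, Chapter 6). Given $H$ distributions that can be evaluated and sampled, $\mathrm{poly}(H,1/\varepsilon)$ samples and evaluations suffice to select one whose distance to $P$ is at most three times the smallest distance plus $\varepsilon/2$, with probability at least $0.95$.

**Lemma 2 (A short list of rates).** *Let $1/\tau\ge2$ be an integer. In time $(nk/\tau)^{O(\log k)}$, one can compute a list of vectors in $[\mu_0,1]^n$ that, with probability at least $0.95$, contains some $\hat\mu$ with $\|\hat\mu-\mu\|_\infty\le4\tau$.*

*Proof.* Let $d=\lfloor\log_2k\rfloor$. For the analysis, build a pattern $(S,a)$ from the empty pattern as follows. Suppose some $j\notin S$ takes each of its two values with probability at least $\tau$, given $Z_S=a$. Add $j$ to $S$, with a value carried by at most half of the atoms consistent with the current pattern. The process stops with
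$$|S|\le d,\qquad \Pr(Z_S=a)\ge\tau^{|S|},\qquad |\mathbb E[Z_j\mid Z_S=a]|\ge1-2\tau\quad(j\notin S).$$

For $\alpha\in\mathbb R^S$ and $j\notin S$, define
$$G_0(\alpha)=\mathbb E\prod_{i\in S}(\alpha_i+Y_i),\qquad G_j(\alpha)=\mathbb E\Big[Y_j\prod_{i\in S}(\alpha_i+Y_i)\Big].$$
At $\alpha_i^*=a_i\mu_i$, we have $\mathbb E[\alpha_i^*+Y_i\mid Z]=2a_i\mu_i\mathbb 1(Z_i=a_i)$. Hence
$$|G_0(\alpha^*)|\ge(2\mu_0\tau)^{|S|},\qquad \frac{G_j(\alpha^*)}{G_0(\alpha^*)}=\mu_j\,\mathbb E[Z_j\mid Z_S=a].$$

Estimate all multilinear moments of $Y$ of degree at most $d+1$ to accuracy $\tau(\mu_0\tau)^d/4$. By Hoeffding's inequality, this succeeds with probability $0.95$ within the stated time. The empirical polynomials $\hat G_0,\hat G_j$ then differ from $G_0,G_j$ at $\alpha^*$ by at most $\tau|G_0(\alpha^*)|/4$. Each ratio changes by at most $\tau$, so $|\hat G_j(\alpha^*)/\hat G_0(\alpha^*)|$ is within $3\tau$ of $\mu_j$. For $i\in S$, we have $|\alpha_i^*|=\mu_i$.

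The algorithm tries every $S$ with $|S|\le d$. It lists the realizable sign vectors of
$$\hat G_0,\qquad \hat G_j-l\tau\hat G_0\ \ (j\notin S),\qquad \alpha_i-l\tau\ \ (i\in S),\qquad l\in\mathbb Z,\ |l|\le2/\tau .$$
These are $O(n/\tau)$ polynomials of degree at most $d$ in at most $d$ variables, so the time bound holds.

Discard a sign vector unless it shows that $\hat G_0\ne0$ and that all the numbers $\alpha_i$ and $\hat G_j/\hat G_0$ lie in $[-2,2)$. Each remaining vector determines these numbers, rounded down to multiples of $\tau$. Output their absolute values, clipped to $[\mu_0,1]$. The sign vector of $\alpha^*$ gives the required $\hat\mu$. ∎

**Proof of Theorem 4.** Let $T_0$ bound the running time of the known-noise algorithm for $\varepsilon'=\varepsilon/(60k)$. Apply Lemma 2 with $1/\tau=\lceil40nT_0/\varepsilon\rceil$.

For each listed $\hat\mu$, take fresh samples and multiply coordinate $i$ by an independent sign of mean $\mu_0/\hat\mu_i$. Run the known-noise algorithm on them for at most $T_0$ steps. Keep up to $k$ of its largest positive estimates and normalize them to obtain $\hat\pi$. Discard runs that produce no such output.

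For the good $\hat\mu$, we have $\mathrm{TV}(P_{\pi,\hat\mu},P_{\pi,\mu})\le2n\tau\le\varepsilon/(20T_0)$. Samples from $P_{\pi,\hat\mu}$ would become exact samples with common rate $\mu_0$. By coupling, the run on the actual samples succeeds with probability at least $0.85$.

On success, each kept estimate has error at most $\varepsilon'$. Each dropped atom has mass at most $2\varepsilon'$, because its estimate is either nonpositive or at most that of a kept non-atom. The $\ell_1$ error before normalization is thus at most $3k\varepsilon'$, and $\mathrm{TV}(\hat\pi,\pi)\le3k\varepsilon'=\varepsilon/20$.

Some candidate $P_{\hat\pi,\hat\mu}$ is therefore within $\varepsilon/10$ of $P$, and selection returns one within $\varepsilon$. The total failure probability is at most $0.25$. Since $T_0$ is polynomial, the time is $(nk/\varepsilon)^{O(\log k)}$. ∎

### A.4 Proofs for Section 5.2

Both reductions start from a constraint problem with $r\ge2$ variables over a domain $[M]$. Each pair $v<v'$ has a nonempty set $R_{vv'}\subseteq[M]^2$ of allowed values. Instances with an empty set can be rejected at once.

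**A system of inequalities.** Put
$$m=2r,\qquad L=2M+1,\qquad \sigma=\frac1{40L^2},\qquad x_j=1+\frac jL\quad(j\in[L]).$$
For $\lambda=(\lambda_{v,1},\lambda_{v,2})_{v\le r}\in\mathbb R^m$, let
$$s_{v,j}(\lambda)=x_j^2+5-x_j\lambda_{v,1}-\lambda_{v,2}.$$
We create two kinds of *clauses*:

- a unary clause $s_{v,j}/(x_j^2+5)$ for every $v$ and $j$;
- a binary clause $(s_{v,2a}+s_{v',2b})/(x_{2a}^2+x_{2b}^2+10)$ for every $v<v'$ and $(a,b)\in R_{vv'}$.

Let $C$ be the number of clauses. Clause $u$ has the form $F_u(\lambda)=1-\sum_i\beta_{ui}\lambda_i$, with $\beta_{ui}\ge0$ and $\sum_i\beta_{ui}<1$. A unary clause has $d_u=2$ nonzero coefficients, each at least $1/9$. A binary clause has $d_u=4$, each at least $1/18$.

**Lemma 3.**

1. *If the instance is satisfiable, some $\lambda\in[1,4]^m$ makes every clause nonnegative, with $2r$ unary clauses and $\binom r2$ binary clauses equal to zero.*
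2. *Suppose that $F_u(\lambda)\ge-\sigma$ for all $u$, and call $u$ tight if $F_u(\lambda)\le\sigma$. At most $2r$ unary clauses and at most $\binom r2$ binary clauses are tight. If $\binom r2$ binary clauses are tight, the instance is satisfiable.*

*Proof.* For the first claim, suppose a satisfying assignment gives $v$ the value $a$. Set $\lambda_{v,1}=x_{2a}+x_{2a+1}$ and $\lambda_{v,2}=5-x_{2a}x_{2a+1}$. Then $s_{v,j}=(x_j-x_{2a})(x_j-x_{2a+1})\ge0$, with equality exactly for $j\in\{2a,2a+1\}$. The claim follows.

For the second claim, the unary clauses give $s_{v,j}\ge-9\sigma$ for all $v,j$. Hence every $s_{v,j}$ that appears in a tight clause is at most $27\sigma$. Suppose $s_{v,j},s_{v,j'}\le27\sigma$ with $j'\ge j+2$. Since $s_{v,j}$ is a monic quadratic in $x_j$,
$$s_{v,j+1}\le27\sigma-(x_{j+1}-x_j)(x_{j'}-x_{j+1})\le27\sigma-L^{-2}=-13\sigma,$$
a contradiction.

So each variable has at most two indices with $s_{v,j}\le27\sigma$, and at most one of them is even. This gives both counts. If every pair has a tight binary clause, the even indices define a satisfying assignment. ∎

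**Selector and gadget coordinates.** Identify the clauses with distinct even-parity strings of length $\lceil\log_2C\rceil+1$. These form the *selector* coordinates, which are followed by $m$ *gadget* coordinates. For a measure $Q$, write $Q(u)$ for the mass of strings with selector $u$. We use one elementary fact: independent signs with means $b_i$ all take their most likely values with probability
$$\prod_i\frac{1+|b_i|}2\ge\prod_i|b_i|. \tag{8}$$

Each reduction constructs an explicit law $P$ and parameters $k,\varepsilon$ with two properties.

- *Completeness:* if the instance is satisfiable, $P$ has an exact representation with at most $k$ atoms.
- *Soundness:* if some model with at most $k$ atoms is within $\varepsilon$ of $P$, the instance is satisfiable.

To decide the instance, run the learner on samples from $P$ and stop it at its time bound. Accept if it returns a proper model $\hat P$ with $\sum_{y:P(y)>0}(P(y)-\hat P(y))_+\le\varepsilon$. This sum equals $\mathrm{TV}(\hat P,P)$.

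**Proof of Theorem 5, part 1.** For clauses $u$ and $y,z\in\{\pm1\}^m$, define
$$P(u,y)=\frac{F_u(y)}{C2^m},\qquad \pi_\lambda(u,z)=\frac{F_u(\lambda\circ z)}{C2^m},$$
where $\circ$ is the coordinatewise product. Since $\sum_i\beta_{ui}<1$, $P$ is a probability distribution. Set
$$k=C2^m-2r\,2^{m-2}-\binom r22^{m-4},\qquad \varepsilon=\frac{\sigma}{6C\,20^m}.$$

Suppose all $\lambda_i\ge1$. Flipping gadget coordinate $i$ with $\mu_i=1/\lambda_i$ multiplies the coefficient of $z_i$ by $\mu_i$. With noiseless selectors, these flips therefore map the signed measure $\pi_\lambda$ to $P$. Moreover,
$$F_u(\lambda\circ z)=F_u(\lambda)+2\sum_{i:z_i=-1}\beta_{ui}\lambda_i. \tag{9}$$
This equals $F_u(\lambda)$ for $2^{m-d_u}$ strings $z$, and is at least $F_u(\lambda)+1/9$ for all others.

*Completeness.* Take $\lambda$ from Lemma 3(1). By (9), $\pi_\lambda$ is a probability distribution with $k$ atoms. All rates lie in $[1/4,1]$.

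*Soundness.* Let $(\hat\pi,\hat\mu)$ have at most $k$ atoms and be within $\varepsilon$ of $P$. Under this model, the selector parity has mean at least $1-2\varepsilon$. The product of the selector rates is therefore at least $1-2\varepsilon$. By (8), setting these rates to $1$ changes the law by at most $2\varepsilon$ in total variation. The resulting law $P'$ satisfies $\|P'-P\|_1\le6\varepsilon$.

For a gadget coordinate $i$, choose a unary clause $u$ that involves it. The mean of $Y_i\mathbb 1(\text{selector}=u)$ has magnitude at least $1/(9C)$ under $P$, and at most $\hat\mu_iP'(u)$ under $P'$. Thus
$$\hat\mu_i\ge\frac{1/9-6C\varepsilon}{1+6C\varepsilon}\ge\frac1{10}.$$
Put $\lambda_i=1/\hat\mu_i\in[1,10]$. The inverse of the $i$th channel has $\ell_1$ operator norm $\lambda_i$, so
$$\|\hat\pi-\pi_\lambda\|_1\le6\varepsilon\,10^m=\frac{\sigma}{C2^m}.$$

It follows that $F_u(\lambda\circ z)\ge-\sigma$ everywhere, and that $F_u(\lambda\circ z)\le\sigma$ wherever $\hat\pi(u,z)=0$. By (9) and $2\sigma<1/9$, the function $\hat\pi(u,\cdot)$ has zeros only if $u$ is tight, and then at most $2^{m-d_u}$ of them. But $\hat\pi$ has at least $2r\,2^{m-2}+\binom r22^{m-4}$ zeros among the $C2^m$ pairs $(u,z)$. Lemma 3(2) forces $\binom r2$ binary clauses to be tight, so the instance is satisfiable.

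*Parameters.* Given a graph on $\nu\ge2$ vertices, let $r=\lceil\sqrt\nu\rceil$. Add isolated vertices and split the graph into $r$ groups of $r$ vertices. Each group is a variable ranging over its $M=3^r$ colorings. A pair of values is allowed if it properly colors the union of the two groups.

Then $k=2^{\Theta(r)}$, $n=O(r)$ and $1/\varepsilon=2^{O(r)}$. A learner with time $(nk/\varepsilon)^{c_0\log k}$ decides 3-colorability in time $2^{O(c_0\nu+\sqrt\nu)}$. For small $c_0$, this contradicts randomized ETH. ∎

**Proof of Theorem 5, part 2.** Now let the gadget coordinates take values in $\{0,1\}$, and let $e_i$ be the $i$th unit vector. Define
$$P(u,e_i)=\frac{\beta_{ui}}C,\qquad P(u,0)=\frac{1-\sum_i\beta_{ui}}C,$$
and set
$$k=\sum_u(d_u+1)-2r-\binom r2,\qquad \Delta=\frac{\sigma}{10C},\qquad \gamma=\frac{\Delta}{k+2m+6},\qquad \varepsilon=\gamma^4 .$$

*Completeness.* Take $\lambda$ from Lemma 3(1). Let $\pi(u,e_i)=\beta_{ui}\lambda_i/C$ and $\pi(u,0)=F_u(\lambda)/C$. This is a probability distribution with $k$ atoms. Let the selectors be noiseless. Let gadget channel $i$ always keep a $0$, and keep a $1$ with probability $1/\lambda_i$. The output law is $P$.

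*Soundness.* Take a model with at most $k$ atoms and arbitrary binary channels that is within $\varepsilon$ of $P$. View it as a mixture of product laws and simplify it in three steps.

1. Drop the components of weight below $\gamma^2$. Each remaining component puts mass at most $\varepsilon/\gamma^2=\gamma^2$ outside the support of $P$.
2. In each remaining component, the selector parity has mean at least $1-2\gamma^2$. By (8), the selector equals one fixed string with probability at least $1-2\gamma^2$. Replace it by that string.
3. In each remaining component, at most one gadget coordinate has mean above $\gamma$, since two would put mass above $\gamma^2$ outside the support. Set all gadget means that are at most $\gamma$ to zero.

The resulting nonnegative measure $P'$ satisfies
$$\|P'-P\|_1\le2\varepsilon+k\gamma^2+4\gamma^2+2m\gamma\le\Delta.$$
A component with selector $u$ has *type $(u,i)$* if gadget coordinate $i$ has positive mean. It has *type $(u,0)$* if all its gadget means vanish.

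Whenever $\beta_{ui}>0$, we have $P(u,e_i)\ge1/(18C)>\Delta$, so type $(u,i)$ occurs. These types use at least $\sum_ud_u$ components. Hence at least $2r+\binom r2$ clauses $u$ have no component of type $(u,0)$.

The mean of gadget coordinate $i$ takes at most two values across components, because the latent alphabet is binary and the rounding in step 3 depends only on the mean. One of the values is zero, since a type $(u,i')$ with $i'\neq i$ occurs. All components of types $(\cdot,i)$ therefore share one mean, which we write as $1/\lambda_i$. For a unary clause $u$ that involves $i$, the inequality $P'(u,e_i)\le P'(u)/\lambda_i$ gives
$$\frac1{\lambda_i}\ge\frac{1/9-C\Delta}{1+C\Delta}\ge\frac1{10}.$$

The total weight of the components of type $(u,0)$ equals
$$P'(u,0)-\sum_i(\lambda_i-1)P'(u,e_i).$$
With $P$ in place of $P'$, this expression equals $F_u(\lambda)/C$. The two differ by at most $9\Delta\le\sigma/C$. Thus $F_u(\lambda)\ge-\sigma$ for all $u$, and every clause without a component of type $(u,0)$ is tight. At least $2r+\binom r2$ clauses are tight, so Lemma 3(2) shows that the instance is satisfiable.

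*Parameters.* Encode 3-colorability with one variable per vertex and $M=3$. Then $n$, $k$, $1/\varepsilon$ and the support size of $P$ are polynomial in the size of the graph. ∎
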